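# THE MEMORY OF WEAKLY OPTIMAL PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

A portfolio is weakly optimal if it trails the best constant rebalanced portfolio by at most a power of time. We determine how much of the past it must remember, for a fixed number $m$ of stocks with bounded drifts and volatilities. Suppose the past is reduced to a binary record whenever the time $t$ doubles. If the eigenvalues of the accumulated relative covariance grow like $t^{a_1},\dots,t^{a_{m-1}}$, and $a_0=0$, then $\frac12\sum_{i<j}|a_i-a_j|\log_2t$ bits are necessary and sufficient to first order. With no assumption on the eigenvalues, the coefficient is exactly $\frac12\lfloor m^2/4\rfloor$. Any smaller coefficient forces, in some markets, a loss of order $(\log t)^2$ in log wealth, the same order as keeping no record. For records rewritten daily, and in Cover's discrete model with price relatives in $[\frac12,\frac32]$, the coefficient is $m^2/8+O(m)$. There the upper bound uses randomization and holds with probability arbitrarily close to 1.

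KEY WORDS: universal portfolio, weak optimality, weak regularity, logarithmic regret, memory, sufficient statistics

## 1. INTRODUCTION

Cover (1991) constructs a portfolio that trails the best constant rebalanced portfolio, chosen in hindsight, by no more than a power of time. It consults the entire price history. Jamshidian (1992), who calls this property weak optimality, finds that in continuous time the history enters only through current prices and the accumulated covariance matrix. His main results assume "weak regularity," under which this matrix grows linearly in all relevant directions. He ends by asking how that assumption might be relaxed.

We show that it can be dropped without losing weak optimality, but at a cost in memory which can be computed exactly. This settles, asymptotically, how much of the past universal investment requires. In discrete time with bounded returns, Hazan, Agarwal, and Kale (2007) lose $O(\log t)$ in log wealth by storing a matrix. Helmbold et al. (1998) store only a vector and guarantee $O(\sqrt t)$. Jouanne, Santoni, and Scullin (2026) obtain a logarithmic loss for arbitrary returns with $m^2+2m$ exact real registers. We prove that a matrix's worth of information is needed, and count its digits.

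Four stocks suffice to show the effect. Their relative prices have three dimensions. Suppose variance accumulates like $t$ in two directions and like $t^\alpha$ in the third, where $0<\alpha\le1$. One can then stay within a factor of order $t^{1+\alpha/2}$ of the hindsight wealth, and the memory required is
$$\left(2-\frac\alpha2\right)\log_2t\quad\text{bits}.$$
In the regular case $\alpha=1$, both coefficients are $3/2$. As $\alpha$ decreases, the guarantee on wealth improves while the memory requirement grows. With any smaller multiple of $\log_2t$ bits, no power of $t$ can be guaranteed.

The reason is geometric. The weights that have performed nearly best form an ellipsoid, and its volume governs wealth. Memory is governed by the number of distinguishable ellipsoids with the same axes, counting orientation as well as position. It is not evident that orientation must be remembered, since covariances are observed without error and forgetting everything once costs only $O(\log t)$. Our lower bound uses a market which repeatedly moves the best weight inside the ellipsoid and then displays the ellipsoid digit by digit. Each digit affects the drift just before it becomes visible in the covariance.

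The familiar rate of $\frac12\log_2t$ bits per parameter (Rissanen 1984; Hayashi and Tan 2018) accounts for position only. Clarkson and Woodruff (2009) and Dagan, Kur, and Shamir (2019) prove quadratic space bounds for solving a regression problem from a stream. Those bounds concern a final answer, whereas an investor can afford occasional relearning. Sharan, Sidford, and Valiant (2019) and Blanchard (2024) trade memory against samples or oracle calls in high dimension. We know of no earlier determination of the memory needed for a logarithmic loss with $m$ fixed and $t\to\infty$, even up to a constant factor independent of $m$.

Section 2 states the main results and Section 3 proves them. Section 4 treats daily records and discrete time. It also shows that, with many stocks, much shorter daily records force higher powers of $\log t$.

## 2. DEFINITIONS AND STATEMENTS OF MAIN RESULTS

Let $m\ge2$ and $d=m-1$. Prices start at 1 and follow
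$$\frac{dS_i}{S_i}=\mu_i(t)\,dt+\sum_{j=1}^m\sigma_{ij}(t)\,dz_j(t)\qquad(i=1,\dots,m),\tag{2.1}$$
with adapted coefficients. The market is *bounded* if $|\mu_i|\le1$ and $\sum_j\sigma_{ij}^2\le1$ for all $i$.

We identify a weight vector with its first $d$ components, a point of $B=\{x\in\mathbb R^d:x_i\ge0,\ \sum x_i\le1\}$. Let $V(t)$ be the quadratic covariation matrix of $\log(S_i/S_m)$, $i\le d$, and put $X_i=\log(S_i/S_m)+V_{ii}/2$. By Itô's lemma, a self-financing portfolio with weights $\pi(t)\in B$ and unit initial wealth satisfies
$$\log\frac{W(t)}{S_m(t)}=\int_0^t\pi\cdot dX-\frac12\int_0^t\pi\cdot dV\,\pi.\tag{2.2}$$

Write $W(t;x)$ for the wealth of the constant weight $x$, and $W^*(t)=\max_{x\in B}W(t;x)$ for the target optimal wealth. The *regret* is $R(t)=\log(W^*(t)/W(t))$. A portfolio is *weakly optimal* in a market if $\mathrm{Prob}\{R(t)\le c\log t\}\to1$ for some constant $c$.

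A *portfolio with dyadic closings* writes a finite binary string, its *record*, at each date $1,2,4,\dots$. Its weights and its next record are measurable nonanticipating functions of

- the last record and the time;
- the path of price relatives since the last closing;
- a random seed, independent of the market.

Only the record is counted as memory. Computation, and storage between closings, are unrestricted. *Daily closings* are defined in the same way with dates $1,2,3,\dots$. A portfolio with daily closings is in particular one with dyadic closings.

Let $\lambda_1(t)\le\dots\le\lambda_d(t)$ be the eigenvalues of $I+V(t)$, and set $\lambda_0=1$. A bounded market has *type* $a=(a_1,\dots,a_d)$ if $\log\lambda_i(t)/\log t\to a_i$ almost surely. Thus $0\le a_1\le\dots\le a_d\le1$. With $a_0=0$, define
$$D(t)=\frac12\sum_{0\le i<j\le d}\log_2\frac{\lambda_j(t)}{\lambda_i(t)},\qquad \Delta(a)=\frac12\sum_{0\le i<j\le d}(a_j-a_i).\tag{2.3}$$

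Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $m$, which may change from line to line. We write $\|x\|_A^2=x\cdot Ax$, and $\|\cdot\|_F$ for the Frobenius norm.

**THEOREM 2.1.** *There is a nonrandomized portfolio with dyadic closings such that, almost surely in every bounded market,*
$$R(t)\le\tfrac12\log\det(I+V(t))+C\quad\text{for all }t,\tag{2.4}$$
*and the record at $t=2^n$ has at most $D(t)+C\log(n+2)$ bits.*

When $V(t)$ grows linearly, (2.4) recovers the factor $t^{-(m-1)/2}$ in Jamshidian's Theorem 2.4. Our principal result is that a shorter record cannot secure any power of $t$.

**THEOREM 2.2.** *Fix a type $a$ and $0\le\gamma<\Delta(a)$. There are $c_0>0$ and a probability distribution on bounded markets of type $a$, each with deterministic piecewise constant coefficients, with the following property. For every portfolio with dyadic closings, almost surely on the event that its record has at most $\gamma\log_2t$ bits at all large closing dates $t$,*
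$$R(t)\ge c_0(\log t)^\kappa\quad\text{for all large }t.\tag{2.5}$$
*Here $\kappa=2$ if $a_1>0$, and $\kappa=3/2$ otherwise.*

The proof allows each record to be any function of the whole past. The theorem therefore limits every summary of the history, however it is computed.

Define the *memory exponent* of a class of markets as the infimum of those $\gamma$ for which one portfolio with dyadic closings is, in every market of the class, weakly optimal with records that almost surely eventually have at most $\gamma\log_2t$ bits.

**COROLLARY 2.1.**

(a) *The memory exponent of the bounded markets of type $a$ is $\Delta(a)$.*

(b) *The memory exponent of all bounded markets is $\frac12\lfloor m^2/4\rfloor$.*

(c) *For any smaller coefficient $\gamma\ge0$, the best regret that can be guaranteed over all bounded markets with dyadic closings has order $(\log t)^2$.*

*Proof.* Part (a) follows from the two theorems and Fubini's theorem. Next,
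$$2\Delta(a)=\sum_{k=1}^dk(m-k)(a_k-a_{k-1})\le\lfloor m^2/4\rfloor.\tag{2.6}$$
Equality is approached by types with $a_1>0$ that make almost all of their increase at $k=\lfloor m/2\rfloor$. The same identity, with $\lambda_d(t)\le Ct$, gives $D(t)\le\frac12\lfloor m^2/4\rfloor\log_2t+C$ for $t\ge1$. This proves (b) and the lower bound in (c). Finally, restarting the strategy of Theorem 2.1 at each closing needs no record and loses $O(\log t)$ in each of $O(\log t)$ periods. □

In the regular case $a=(1,\dots,1)$ the exponent is $(m-1)/2$. Irregular growth of the covariance raises it as soon as $m\ge4$.

## 3. PROOFS OF THE MAIN RESULTS

The upper bound rests on an economical way to round a matrix.

**LEMMA 3.1.** *Let $A$ be symmetric of order $k\le m$, with eigenvalues $\frac14\le\nu_1\le\dots\le\nu_k$, and let $0<\varepsilon\le1$. There is a matrix $\hat A$ with $A\le\hat A\le(1+\varepsilon)A$ which, given $\varepsilon$, has a description of length at most*
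$$\frac12\sum_{i<j}\log_2\frac{\nu_j}{\nu_i}+C\left(1+\log\frac1\varepsilon+\log\log(3+\nu_k)\right).$$

*Proof.* Apply Cholesky factorization, always pivoting on the largest diagonal entry. After a permutation of coordinates, $A=LL^{\mathrm t}$, where $L$ is lower triangular with diagonal $r_1\ge\dots\ge r_k$ and $|L_{ji}|\le r_i$. A unit triangular matrix with entries in $[-1,1]$ has norm and inverse norm at most $C$. Hence $r_i^2$ is within a factor $C$ of the $i$th largest eigenvalue.

Put $\eta=\varepsilon/(8k)$. We seek $\hat L=L(I+E)$, with $E$ lower triangular and $|E_{ji}|\le\eta$. Choose $E_{ii}\ge0$ to make $\hat L_{ii}$ a power of $1+\eta$. For $j>i$,
$$\hat L_{ji}=L_{ji}+\sum_{i\le l<j}L_{jl}E_{li}+r_jE_{ji}.$$
Working down each column, we can therefore choose $E_{ji}$ to make $\hat L_{ji}$ an integer multiple of $\eta\hat L_{jj}$. Since $|\hat L_{ji}|\le2r_i$, this integer has modulus at most $2r_i/(\eta r_j)$. Recording these integers, the diagonal exponents, and the permutation takes the stated length. As $\|E\|\le\varepsilon/8$, the matrix $\hat A=\hat L\hat L^{\mathrm t}/(1-\varepsilon/8)^2$ has the required bounds. □

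Between closings we use a continuous-time form of the log-determinant argument of Vovk (2001) and Azoury and Warmuth (2001). Let $\mathcal H(x)\in[0,\log m]$ be the entropy of the weights $(x,1-\sum x_i)$. For positive definite $A$, put
$$\Phi_\varepsilon(y,A)=\max_{x\in B}\left\{y\cdot x-\tfrac12\|x\|_A^2+\varepsilon\mathcal H(x)\right\}.$$
The maximizer $\pi$ is unique and interior, and it is smooth by the implicit function theorem. Differentiation gives
$$\nabla_y\Phi_\varepsilon=\pi,\qquad\partial_A\Phi_\varepsilon=-\tfrac12\pi\pi^{\mathrm t},\qquad\nabla_y^2\Phi_\varepsilon=(A-\varepsilon\nabla^2\mathcal H)^{-1}\le A^{-1}.\tag{3.1}$$

*Proof of Theorem 2.1.* The record describes a matrix $A$ and a vector $b$, initially $I$ and $0$. In the period ending at $2^n$, put $\varepsilon=(n+2)^{-2}$. Let $\tilde X,\tilde V$ be the increments of $X,V$ since the period began. Hold the maximizer $\pi(t)$ in
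$$\Psi(t)=\max_{x\in B}\left\{\tilde X\cdot x-\tfrac12\|x\|_{\tilde V}^2-\tfrac12\|x-b\|_A^2+\varepsilon\mathcal H(x)\right\}.$$
At the start of the period, $\Psi\le\varepsilon\log m$. By (2.2), (3.1), and Itô's lemma,
$$d\Psi\le d\log(W/S_m)+\tfrac12\,d\log\det(A+\tilde V).$$
The expression in braces is at most $\Psi-\frac12\|x-\pi\|_{A+\tilde V}^2$. Thus the increment of $\log(W(t;x)/W(t))$ since the period began is at most
$$\tfrac12\|x-b\|_A^2-\tfrac12\|x-\pi(t)\|_{A+\tilde V}^2+\tfrac12\log\frac{\det(A+\tilde V)}{\det A}+\varepsilon\log m.\tag{3.2}$$

At the closing, use Lemma 3.1 and rescale to obtain $A'$ with
$$(1+\varepsilon)^{-2}(A+\tilde V)\le A'\le(1+\varepsilon)^{-1}(A+\tilde V).$$
Round $\pi$ in an eigenbasis of $A'$ to a point $b'$ with $\|b'-\pi\|_{A'}\le\varepsilon$. This takes a further $\frac12\log_2\det A'+C\log(n+2)$ bits. The new record is $(A',b')$. It satisfies
$$\|x-b'\|_{A'}^2\le(1+\varepsilon)\|x-\pi\|_{A'}^2+(1+1/\varepsilon)\varepsilon^2\le\|x-\pi\|_{A+\tilde V}^2+2\varepsilon.$$
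Hence the bounds (3.2) telescope, with a summable error of at most $C\varepsilon$ per period.

Since $\prod_{n\ge0}(1+(n+2)^{-2})^2<4$, induction gives $\frac14(I+V)\le A'\le I+V$ at every closing. This yields (2.4) and the bound on the record. □

We next construct the markets of Theorem 2.2. Let $q$ be a large power of 2, to be chosen last. The constants $C,c$ will not depend on $q$.

If $a_1>0$, put $g_n=\lceil1/a_1\rceil n$. Otherwise put $g_n=n^2$. For $n\ge1$ and $1\le i\le d$, set
$$T_n=q^{2g_n+1},\qquad e_0(n)=0,\qquad e_i(n)=\max\{n,\lfloor a_ig_n\rfloor\}.$$
For $i\ge1$ we have $e_i(n)\le g_n$, $e_i(n+1)\ge e_i(n)+1$, and $e_i(n)/g_n\to a_i$.

Draw the following independently:

- a unit lower triangular $d$ by $d$ matrix $\Gamma$, whose entries below the diagonal are independent and uniform on $[0,1)$;
- a point $b_1$, uniform on $[\frac1{3d},\frac2{3d}]^d$;
- sign vectors $y_1,y_2,\dots$, uniform on $\{-1,1\}^d$.

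Define
$$P_n=\Gamma\,\mathrm{diag}(q^{-e_1(n)},\dots,q^{-e_d(n)}),\qquad b_{n+1}=b_n+P_ny_n.\tag{3.3}$$
For large $q$, all $b_n$ and their limit $b^\infty$ lie in the interior of $B$.

*Round* $n$ is the interval $[T_n,T_{n+1})$. Within a round we drop the index $n$. Divide the round into *episodes* $h=1,\dots,e_d$, with lengths proportional to $q^{2h}$. Write $[M]_h=q^{-h}\lfloor q^hM\rfloor$ for entrywise truncation to $h$ digits in base $q$, and put
$$N_h=\lfloor q^{h-1}P\rfloor,\qquad A_h=q^{2h}(I+N_hN_h^{\mathrm t})^{-1},\qquad x_h=[b]_h+[P]_hy.\tag{3.4}$$

Stock $m$ has constant price. In episode $h$, the other stocks have covariance rate $\Sigma=A_h/(\text{length of the episode})$ and drift $\Sigma x_h$. Before $T_1$ they have covariance rate $I$ and no drift. Observe that the covariance involves $h-1$ digits, while the drift involves $h$.

**LEMMA 3.2.**

(a) *For large $q$, these markets are bounded and of type $a$.*

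(b) *In every episode, $\|b^\infty-x_h\|_{A_h}\le C$.*

(c) *If $v_j=0$ whenever $e_j<h$, then $\|q^{-h}v\|_{A_h}\ge c|v|$.*

*Proof.* (a) Episode $h$ has length at least $q^{2h+1}$, so $\Sigma\le I/q$. Also $|x_h|\le2\sqrt d$. This gives boundedness.

Since $\|P-[P]_{h-1}\|\le dq^{1-h}$, the matrix $q^2A_h^{-1}$ lies between $c$ and $C$ times $PP^{\mathrm t}+q^{2-2h}I$. Hence $A_h\le Cq^2(PP^{\mathrm t})^{-1}$ for all $h$, and $A_{e_d}\ge c(PP^{\mathrm t})^{-1}$. The matrices $(P_nP_n^{\mathrm t})^{-1}$ increase with $n$, and their eigenvalues are within a factor $C$ of $q^{2e_i(n)}$. So during round $n\ge2$,
$$cq^{2e_i(n-1)}\le\lambda_i(t)\le C_q\,ng_n\,q^{2e_i(n)},$$
where $C_q$ depends on $m$ and $q$ and on $a$ through $T_1$. Since $g_{n+1}/g_n\to1$, the type is $a$.

(b) By (3.3), $b^\infty=b+Py+Pu$ with $|u_i|\le2/q$. Therefore
$$b^\infty-x_h=(b-[b]_h)+(P-[P]_h)y+(P-[P]_{h-1})u+q^{1-h}N_hu.$$
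The first three terms have Euclidean norm at most $Cq^{-h}$, and $A_h\le q^{2h}I$. The last term has $A_h$-norm at most $q|u|\le C$.

(c) Let $k$ be the number of $j\ge1$ with $e_j<h$. Only the first $k$ columns of $N_h$ are nonzero. Divide each by its diagonal entry and append the last $d-k$ coordinate vectors. The result is a unit triangular matrix with entries in $[0,1]$, so its inverse has norm at most $C$. Since $v$ is a combination of the appended vectors, its distance from the column space of $N_h$ is at least $c|v|$. The square of that distance is at most $v\cdot(I+N_hN_h^{\mathrm t})^{-1}v$. □

Let $W^\circ$ be the wealth obtained by starting with 1 at $T_1$ and holding $x_h$ in each episode. It serves only as a benchmark, so $x_h$ need not belong to $B$.

Fix a portfolio, its seed, and a round. Suppose the portfolio enters the round with record $w$. Let $Z$ and $Z^\circ$ be the growth factors of $W$ and $W^\circ$ over the round, and define
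$$\beta(w;b,\Gamma,y)=E\sqrt{Z/Z^\circ},$$
the expectation being over the Brownian motion. This makes sense for all $b\in[0,1)^d$. The next lemma shows that one record can serve all sign vectors well for only a very small set of pairs $(b,\Gamma)$.

**LEMMA 3.3.** *Let $K=\sum_{0\le i<j\le d}(e_j-e_i)$. For every record $w$,*
$$\int\prod_{y\in\{-1,1\}^d}\beta(w;b,\Gamma,y)^2\,db\,d\Gamma\le C^{e_d}q^{-K},$$
*where the integral is over the unit cube of the coordinates of $b$ and the free entries of $\Gamma$.*

*Proof.* Give the matrix $(b,P)$ rows $1,\dots,d$ and columns $0,\dots,d$, and put $\bar y=(1,y)$. Call the $h$th digit of entry $(j,i)$ *essential* if $e_i<h\le e_j$. There are $K$ essential digits. Under Lebesgue measure they are uniform, mutually independent, and independent of the remaining digits, which we now fix.

Let $G_h$ be the integer matrix of the essential digits in position $h$, with zeros elsewhere. By (3.4), $A_h$ depends only on $G_1,\dots,G_{h-1}$, and $G_h$ enters $x_h$ only through the term $q^{-h}G_h\bar y$.

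Write the returns in episode $h$ as $\Sigma^{1/2}d\xi$, and let $E_0$ denote expectation when $\xi$ is a standard Brownian motion. Let $Z_h$ and $L_h$ be the growth factors of $W$ and $W^\circ$ in this episode, viewed as functions of $\xi$. We use three facts.

1. $Z_h$ depends on the essential digits only through $G_1,\dots,G_{h-1}$. Its $E_0$-mean, given the earlier episodes, is at most 1.
2. By Girsanov's theorem, $L_h$ is the density of the true law of the episode. Thus $\beta=E_0\prod_h\sqrt{Z_hL_h}\le1$.
3. If $L_h,L_h'$ correspond to weights $x_h,x_h'$ and the same $A_h$, then $E_0\sqrt{L_hL_h'}=\exp(-\|x_h-x_h'\|_{A_h}^2/8)$.

Now run one copy of the round for each sign vector $y$, with the same digits and independent Brownian motions. Put $\phi_h=\prod_y\sqrt{Z_h}$ and $\psi_h=\prod_y\sqrt{L_h}$.

Fix the earlier digits and the earlier noise. Let $\langle\cdot,\cdot\rangle$ be the $E_0$ inner product over the noise of episode $h$, so that $\langle\phi_h,\phi_h\rangle\le1$. For two values $G,G'$ of $G_h$, fact 3 and Lemma 3.2(c) give
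$$\langle\psi_h(G),\psi_h(G')\rangle\le\exp\Big(-c\sum_y|(G-G')\bar y|^2\Big)\le\exp(-c\|G-G'\|_F^2),$$
because $\sum_y\bar y\bar y^{\mathrm t}=2^dI$. The matrices have integer entries, so this Gram matrix has row sums at most $C$, whatever $q$ is. Its norm is then at most $C$. Since $\phi_h$ does not depend on $G_h$,
$$\sum_G\langle\phi_h,\psi_h(G)\rangle^2\le C.\tag{3.5}$$

Let $\theta_h=E_0\prod_{l\le h}\phi_l\psi_l$, with $\theta_0=1$. Integrating first over episode $h$, then applying Minkowski's inequality and (3.5), gives $\sum_{G_h}\theta_h^2\le C\theta_{h-1}^2$. The sum of $\theta_{e_d}^2$ over all essential digits is therefore at most $C^{e_d}$. Finally $\theta_{e_d}=\prod_y\beta$, and each digit pattern has measure $q^{-K}$. □

*Proof of Theorem 2.2.* Condition on the seed, and put $\delta=(\Delta(a)-\gamma)/4$. Call a record at $T_n$ *short* if it has at most $\gamma\log_2T_n$ bits. There are at most $2T_n^\gamma$ short records.

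In round $n$ we have $q^K=T_n^{\Delta(a)+o(1)}$, and $C^{e_d}\le T_n^\delta$ if $q$ is large. Summing Lemma 3.3 over the short records thus gives at most $T_n^{-2\delta}$ for large $n$. By Markov's inequality, the following holds outside a set of pairs $(b,\Gamma)$ of measure at most $T_n^{-\delta}$:
$$\text{for every short }w\text{ there is a }y\text{ with }\beta(w;b,\Gamma,y)\le T_n^{-\eta},\qquad\eta=2^{-m}\delta.\tag{3.6}$$
Given $\Gamma$ and the signs, $b_n$ is a translate of $b_1$. So $(b_n,\Gamma)$ has density at most $(3d)^d$. By the Borel–Cantelli lemma, it almost surely satisfies (3.6) for all large $n$.

Let $w_n$ be the actual record at $T_n$, and put $\beta_n=\beta(w_n;b_n,\Gamma,y_n)$. The vector $y_n$ is independent of $\Gamma$, $b_1$, the earlier signs, and all prices up to $T_n$. Whenever $w_n$ is short and (3.6) holds, the event $\beta_n\le T_n^{-\eta}$ therefore has conditional probability at least $2^{-d}$.

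Work on the event that the records are eventually short. By the martingale strong law, for large $n$ at least $2^{-d}n/3$ of the rounds $k\in(n/2,n]$ have $\beta_k\le T_k^{-\eta}$. In these rounds $g_k\ge g_n/4$, and in all rounds $\beta_k\le1$. Hence
$$\sum_{k\le n}\log(1/\beta_k)\ge c_1ng_n\log q,\qquad c_1=2^{-d}\eta/6.\tag{3.7}$$

Now condition on all the market parameters. The sequence $\sqrt{W(T_{n+1})/W^\circ(T_{n+1})}\big/\prod_{k\le n}\beta_k$ is a positive martingale, and $\sqrt{W/W^\circ}$ is a supermartingale within each round. Apply the maximal inequality at level $n^2$ and the Borel–Cantelli lemma. Almost surely, for large $n$ and all $t\in[T_{n+1},T_{n+2})$,
$$\log\frac{W^\circ(t)}{W(t)}\ge2\sum_{k\le n}\log(1/\beta_k)-4\log n.\tag{3.8}$$

It remains to replace $W^\circ$ by a constant rebalanced portfolio. Let $v(t)=\int_{T_1}^t\|b^\infty-x_h\|_\Sigma^2\,ds$, where $h$ is the current episode. The process $e^{-v(t)}W^\circ(t)/W(t;b^\infty)$ is a positive martingale, so it is almost surely bounded. By Lemma 3.2(b), $v(t)\le Cng_n$ for $t<T_{n+2}$. Together with (3.7) and (3.8), this gives
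$$R(t)\ge\log\frac{W(t;b^\infty)}{W(t)}\ge(2c_1\log q-C)\,ng_n-O(\log n).$$
Choose $q$ so large that the coefficient is positive. The quantity $ng_n$ has order $(\log t)^2$ under the first choice of $g_n$, and $(\log t)^{3/2}$ under the second. □

For $a=(1,\dots,1)$, every $N_h$ vanishes. The covariance rate then tends to a positive multiple of $I$, and the time average of the weights $x_h$ tends to $b^\infty$. Thus the lower bound $(m-1)/2$ is already attained by weakly regular models.

## 4. OTHER RESULTS

### 4.1. Daily Closings

Theorem 2.2 applies to daily closings as it stands. The upper bound needs a new argument, because one day's covariance is usually too small to survive rounding. We use online row sampling (Cohen, Musco, and Pachocki 2016), with losses centered at the investor's own weights as in van Erven and Koolen (2016).

**PROPOSITION 4.1.** *For every $\varepsilon>0$ there is a randomized portfolio with daily closings such that, in every bounded market, the following holds with probability at least $1-\varepsilon$. The regret is at most $C\log(t+2)$ for all $t$, and the record on day $t$ has at most $D(t)+(\frac52d+o(1))\log_2t$ bits.*

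*Proof.* Write $\bar x=(1,x)$. For the weights $\pi(t)$ defined below, set
$$dY=dX-dV\pi,\qquad dJ=(-\pi\cdot dY,\ dY),\qquad U=I+\langle J\rangle,$$
with $Y$ and $J$ starting at zero. Equation (2.2) becomes
$$\log\frac{W(t;x)}{W(t)}=J(t)\cdot\bar x-\tfrac12\|\bar x\|_{U(t)-I}^2.\tag{4.1}$$
Put $\tau_n=U(n)-U(n-1)$ and $\ell_n=\log\det U(n)-\log\det U(n-1)$. Then
$$\operatorname{tr}\tau_n\le C,\qquad\operatorname{tr}(U(n)^{-1}\tau_n)\le\ell_n,\qquad\sum_{k\le n}\ell_k\le C\log(n+2).$$

We first approximate $U(n)$ by a stored matrix $A_n$, starting with $A_0=I$. For a large constant $L$, let
$$L_n=L\log^2(n+2),\qquad p_n=\min\{1,L_n\operatorname{tr}(A_{n-1}^{-1}\tau_n)\}.$$
With probability $p_n$, add $\tau_n/p_n$ to the stored matrix and round up by Lemma 3.1, using accuracy $(j+1)^{-2}$ at the $j$th such update. Otherwise leave it unchanged. If $\tilde U_n$ is $I$ plus the sum of the added matrices, then $\tilde U_n\le A_n\le2\tilde U_n$.

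Consider the relative error
$$Q_n=\|U(n)^{-1/2}(\tilde U_n-U(n))U(n)^{-1/2}\|_F^2.$$
As long as $Q_n\le1/4$, we have
$$\tfrac12U(n)\le A_n\le3U(n).\tag{4.2}$$
Enlarging the normalizing matrix cannot increase the Frobenius norm, and the sampling error has conditional mean zero. So if $Q_{n-1}\le1/4$, the conditional mean of $Q_n-Q_{n-1}$, given $\tau_n$ and the past, is at most
$$(1/p_n-1)\big(\operatorname{tr}(U(n)^{-1}\tau_n)\big)^2\le3\ell_n/L_n.$$
(The left side is read as zero if $\tau_n=0$.) Summation by parts gives $\sum\ell_n/L_n\le C/L$. By optional stopping, for large $L$, (4.2) holds for all $n$ with probability at least $1-\varepsilon$. We work on this event.

The portfolio also keeps a vector $\hat Y$. It has the increments of $Y$ during each day, and at closing $n$ its coordinates are rounded to multiples of $1/n$. During day $n$ the portfolio holds the maximizer $\pi$ in
$$\Theta=\max_{x\in B}\left\{J_0+\hat Y\cdot x-\tfrac16\|\bar x\|_{A_{n-1}}^2+\mathcal H(x)\right\}.$$
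The first coordinate $J_0$ of $J$ does not affect $\pi$ and need not be stored. Since $\pi$ is Lipschitz in $\hat Y$, the equation for $\hat Y$ has a unique solution.

As a function of $(J_0,\hat Y)$, $\Theta$ has gradient $\bar\pi$. Its Hessian is at most $3A_{n-1}^{-1}$, by (3.1) and the block inverse formula. Since $\bar\pi\cdot dJ=0$, the increase of $\Theta$ during the day is at most $\frac32\operatorname{tr}(A_{n-1}^{-1}\tau_n)\le C\ell_n$. Rounding $\hat Y$ adds at most $1/n$, and increasing the matrix cannot increase $\Theta$. Thus $\Theta$ and $|Y-\hat Y|$ are both at most $C\log(t+2)$. The regret bound now follows from (4.1) and (4.2).

It remains to count bits. Each update multiplies the determinant by at least $1+1/L_n$, so there are $O(\log^3n)$ updates by day $n$. Their count and their accuracy cost $O(\log\log n)$ bits. Almost surely $|\hat Y|=O(n)$, so $\hat Y$ costs $(2d+o(1))\log_2n$ bits.

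Let $\nu_0\le\dots\le\nu_d$ be the eigenvalues of $U(n)$. Since $I+V(n)$ is a principal submatrix of $U(n)$, interlacing gives $\lambda_i\le\nu_i\le\lambda_{i+1}$, where $\lambda_{d+1}=Cn$. By Lemma 3.1 and (4.2), the cost of $A_n$ is, up to $O(\log\log n)$, at most
$$\frac12\sum_{i<j}\log_2\frac{\lambda_{j+1}}{\lambda_i}\le D(n)+\frac d2\log_2(Cn).\qquad\square$$

### 4.2. Discrete Time

In Cover's model the weights are chosen before each day's price relatives are revealed, and the target is rebalanced daily.

**PROPOSITION 4.2.** *Consider Cover's model with price relatives in $[\frac12,\frac32]$ and daily records.*

(a) *If $\gamma<\frac12\lfloor m^2/4\rfloor$, there is a random price sequence for which the conclusion of Theorem 2.2 holds with $\kappa=2$.*

(b) *For every $\varepsilon>0$ there is a randomized portfolio which, on each fixed price sequence and with probability at least $1-\varepsilon$, has regret at most $C\log(t+2)$ for all $t$ and uses at most $(\frac12\lfloor m^2/4\rfloor+2d+o(1))\log_2t$ bits.*

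*Proof.* (a) Choose $a$ with $a_1>0$ and $\Delta(a)>\gamma$. Replace episode $h$ by $n_h=16dq^{2h}$ days for each column $v$ of $(A_h/n_h)^{1/2}$. On such a day stock $i\le d$ has price relative $1+\zeta v_i$, where $\zeta$ is a fresh sign with mean $x_h\cdot v$. For large $q$ these days fit into the round. Prices are constant on all other days.

Let $E_0$ refer to fair signs. Facts 1 and 2 in Lemma 3.3 hold as before. Fact 3 holds as an upper bound, because two sign distributions with means $\alpha,\alpha'$ have Hellinger affinity at most $\exp(-(\alpha-\alpha')^2/8)$.

Finally, put $\alpha=x_h\cdot v$ and $\alpha'=b^\infty\cdot v$, both in $[-\frac12,\frac12]$. The daily factor of $W^\circ/W(\cdot\,;b^\infty)$ has mean
$$1+\frac{(\alpha-\alpha')^2}{1-\alpha'^2}\le e^{2(\alpha-\alpha')^2}.$$
So the last step of the proof of Theorem 2.2 holds with a supermartingale and a larger $C$. The other steps are unchanged.

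(b) If the day's price relatives are $r_1,\dots,r_m$, let the increment of $Y$ be $y=(r_i-r_m)_{i\le d}$ divided by the portfolio's price relative. Let the increment of $J$ be $j=(-\pi\cdot y,y)$, and put $\tau_n=jj^{\mathrm t}/3$. The day's log gain of $x$ over $\pi$ is $\log(1+u)$, where $u=j\cdot\bar x\le2$. Since $\log(1+u)\le u-u^2/6$, (4.1) holds as an upper bound.

Repeat the proof of Proposition 4.1 with Taylor's formula in place of Itô's lemma. Bound the cost of $A_n$ by applying (2.6) directly to its logarithmic eigenvalues. □

### 4.3. Higher Powers of the Logarithm

With daily closings, much shorter records cost more than $(\log t)^2$. We nest the digit construction. Nested layers, each too large to remember, were used for a different problem by Blanchard (2024).

**PROPOSITION 4.3.** *Let $p\ge2$ be an integer with $r=\lfloor d/(2p)\rfloor\ge1$. For all large $T$, every portfolio with daily closings whose records up to time $T$ have at most $\frac{r^2}{10p^2}\log_2T$ bits satisfies $E[R(T)]\ge c(\log T)^p$ in some bounded market with deterministic coefficients.*

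*Proof.* Condition on the seed. Split $2rp$ of the coordinates into blocks $x^1,\dots,x^p\in\mathbb R^{2r}$. The remaining stocks have constant prices. Draw $x_*^1$ uniformly from the unit cube, and set
$$x_*^{l+1}=E^l(x_*)+K^lx_*^l\qquad(1\le l<p).$$
Here $K^l$ is a square matrix, $E^l$ is an affine function of $x^1,\dots,x^{l-1}$, and all coefficients are independent and uniform on $[0,1)$.

Let $q$ and $n$ be large integers. For a word $v=(h_1,\dots,h_l)\in\{1,\dots,n\}^l$, put $|v|=\sum(h_i-1)$. We define a *label* $u_v\in\mathbb R^{2r}$, an affine function $F_v$ of $x^1,\dots,x^{l-1}$, and $f_v=q^{|v|}(x^l-F_v)$. For $l=1$, let $F_h=[x_*^1]_{h-1}$, and let $qu_h$ be the $h$th digit vector of $x_*^1$. Then, with $G_h$ the $h$th digit matrix of $K^l$, put
$$E_v=E^l+K^lF_v,\qquad F_{vh}=E_v+[K^l]_{h-1}(x^l-F_v),\qquad u_{vh}=G_hu_v/q.$$
These give $f_{vh}(x_*)=q^{h-1}(K^l-[K^l]_{h-1})f_v(x_*)$. By induction, the labels and the coefficients of $F_v$ are bounded by $C$, and
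$$|f_v(x_*)-u_v|\le C/q.\tag{4.3}$$

There is one episode for each word of length $p$, in lexicographic order. Choose $C_0$ so that $x_*/C_0\in B$ always. In episode $v$, with time rescaled to $[0,1]$, let $\xi$ be a Brownian motion with drift $q(u_v-f_v(0))$. Define returns so that the weight $x/C_0$ earns $q(f_v(x)-f_v(0))\cdot d\xi$. Episodes lasting $\lceil Cq^{2np}\rceil$ days make the market bounded. Take the largest $n$ for which they fit into $[0,T]$, and keep prices constant afterwards. Thus $n\sim\log T/(2p\log q)$.

Let $W^\circ$ be the density process relative to driftless $\xi$. Call the expected increment of $\log(W^\circ/W)$ over a group of episodes the *loss*. It is nonnegative. By (4.3), the constant weight $x_*/C_0$ has total loss at most $C_1n^p$. It suffices to show that the portfolio's average loss is at least $2C_1n^p$.

For a word $v$ of length $l$, the episodes beginning with $v$ are determined by $F_v$, the label, and $(E^j,K^j)_{j\ge l}$. They are defined for each possible label, and the number of possible labels does not depend on $n$. Call a label *easy* for a record $w$ if the portfolio, entering these episodes with $w$, loses less than $2^{p+1}C_1(n/2)^{p-l}$ in them. Call a set *$l$-thin* if it lies within distance $\eta_l=q^{-l/p}$ of a union of at most $C$ subspaces of dimension at most $r$.

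We claim that, given $F_v$, the easy set is $l$-thin for every record, except with probability exponentially small in $n$. The proof is by downward induction on $l$.

For $l=p$, Jensen's inequality shows that an easy label has $E\sqrt{Z/Z^\circ}\ge c$. Labels at mutual distance at least $1/q$ give drifts at mutual distance at least 1. The argument for (3.5) shows that at most $C$ such labels can be easy. This proves the claim for $l=p$.

Let $l<p$. The joint law of $(E_v,K^l)$ is at most $C$ times a product of uniform laws on bounded boxes, with $K^l$ uniform on its unit cube. We may therefore make the next estimate with $E_v$ and the deeper coefficients fixed, and with $K^l$ uniform.

Fix $w$ and labels $u_1,\dots,u_r$, each farther than $\eta_l$ from the span of its predecessors. Run one copy of the episodes beginning with $v$ for each $u_i$, with independent noise. Say that copy $i$ has a *hit* at $h$ if, on entering $vh$, its easy set is $(l+1)$-thin and contains $G_hu_i/q$. That set is determined without using $G_h$.

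Up to an error $C/q$, the matrix $G_h/q$ is uniform on a cube. That law is at most $C$ times the law of a standard Gaussian matrix $M$. Given the earlier $Mu_j$, the vector $Mu_i$ is Gaussian with covariance at least $\eta_l^2I$. It lies within $C\eta_{l+1}$ of a given subspace of dimension at most $r$ with probability at most $C/\rho$, where $\rho=q^{r/p}$. Hence any specified $k$ copies all have hits at $h$ with conditional probability at most $C\rho^{-k}$.

The total number $N$ of hits therefore satisfies $E\rho^N\le C^n$. By Jensen's and Markov's inequalities,
$$\mathrm{Prob}\{E[N\mid K^l]\ge rn/2\}\le C^n\rho^{-rn/2}.$$
For large $T$ there are at most $\rho^{rn/4}=T^{r^2/(8p^2)+o(1)}$ records. For large $q$, the union over all records and all tuples of labels thus has exponentially small probability. By induction, so does the event that the claim fails for some $vh$.

Outside these events, every such tuple contains a label for which the expected number of easy subwords $vh$ is less than $n/2$. That label is not easy. A maximal tuple of easy labels with the stated separation therefore has fewer than $r$ members, and every easy label lies within $\eta_l$ of its span. This proves the claim.

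Finally, each first-level label $u_h$ is uniform on its grid and independent of the easy set at that moment. For large $q$ and $n$, it is easy with probability at most $1/2$. The average loss is consequently at least $2^{p+1}C_1(n/2)^p=2C_1n^p$. Averaging over the seed and then fixing the market parameters completes the proof. □

## 5. CONCLUSION

In bounded markets, weak optimality does not require weak regularity, but regularity does limit what has to be remembered. With dyadic closings and linearly growing covariance, the position of the best weight accounts for essentially the whole record, at $\frac{m-1}2\log_2t$ bits. In general the investor must also retain the orientation of the accumulated covariance, with a precision set by the ratios of its eigenvalues. The total is given by (2.3), and in the worst case it is $\frac12\lfloor m^2/4\rfloor\log_2t$. At this threshold the regret changes order, from $\log t$ to $(\log t)^2$.

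These results are asymptotic for fixed $m$, and we have not optimized the constants in the regret bounds. For daily closings we have not determined the term of order $m$ in the threshold, whether randomization is needed to reach the leading term $m^2/8$, or the exact regret below the threshold.
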